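# Convex Neural Networks in Polynomial Time: Near-Global Optima for Noisy Gaussian Data of Subquadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a network with one hidden layer, a free number of units and an $L^1$ penalty is a convex problem, but the incremental algorithm that solves it must find a best hidden unit at each step, which is NP-hard. We show that on Gaussian data a polynomial-time random walk can replace this step with almost no loss. Take $n$ standard Gaussian inputs in dimension $d\to\infty$, with $d\log^2 d\le n\ll d^2/\log^3 d$. Let the labels be independent sub-Gaussian noise, possibly added to the output of a fixed nondegenerate teacher network. For the squared loss with any penalty up to $n/\log n$, and for minimum-weight interpolation, the algorithm comes with high probability within a factor $1+\delta$ of the global optimum with ReLU units, for any fixed $\delta>0$, and within a factor $1.02$ with sign units.

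## 1 Introduction

The aim of this paper is to find out whether the convexity of wide neural networks (NNs) can be turned into an efficient training method. Bengio et al. (2005) showed that a one-hidden-layer NN of free width is trained to global optimality by inserting, again and again, the hidden unit best correlated with the current residual. Finding that unit is NP-hard. They observed in two dimensions that approximate insertions, combined with tuning, come close to the optimum. It remained unknown how much an efficient insertion rule must lose in high dimension.

We answer this question for standard Gaussian inputs with $d\ll n\ll d^2/\log^3 d$. Put
$$\kappa=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)\approx0.478\ \text{ for ReLU units},\qquad \kappa=\sqrt\pi\ \text{ for sign units}.$$
For any fixed $\delta>0$, the following statements hold with probability tending to one.

- **Every** label vector $y$ can be interpolated in polynomial time with total output weight at most $(1+\delta)|y|_2/(\kappa\sqrt d)+O(|y|_\infty\log^2(n/d))$ (Corollary 5.2). There is a corresponding guarantee for smooth convex losses (Theorem 5.1).
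- Suppose that $n\ge d\log^2d$ and that the labels are sub-Gaussian noise, possibly added to a fixed nondegenerate teacher. For interpolation, and for the squared loss with penalty $\lambda\le n/\log n$, the algorithm is **within $1+\delta$ of the global optimum for ReLU units and within $1.02$ for sign units** (Theorem 6.1). The optimum is over networks of all widths. When $\lambda$ is of order $\sqrt{nd}$, only $O(n/d)$ insertions are made.

Some restriction on the labels is to be expected in the second statement. For noiseless labels from a small network, a near-optimal interpolant has small weight and therefore generalizes, whereas some single-index targets are believed to require more than $d^2$ examples for efficient learning (Damian et al., 2024).

**Convex Networks, Memorization, and Hessian Ascent**

Bach (2017) studied relaxations of the insertion step and left the existence of good polynomial-time algorithms open. For ReLU units the problem is equivalent to training with weight decay. It has an exact convex formulation of size exponential in $d$ (Pilanci and Ergen, 2020), and on worst-case data it is NP-hard to approximate within some constant factor (Wang and Pilanci, 2023).

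For Gaussian inputs, the best ratio we know of is $O(\sqrt{\log n})$, obtained by Kim and Pilanci (2024) for $n$ proportional to $d$ and without our noise model. Bubeck et al. (2020) fit labels approximately, one unit at a time, with total weight optimal up to logarithmic factors. Montanari and Urbani (2025) use non-rigorous mean field theory to predict the weight at which gradient flow fits noise. To our knowledge, no efficient method was known to achieve a ratio close to one when $n\gg d$.

Our insertion rule follows the Hessian ascent of Subag (2021) for spherical spin glasses. Gaussian steps with an adapted covariance appear in (Bansal, 2010) and (Jekel, Sandhu and Shi, 2025), and a similar Hessian is used to split neurons in (Wu, Wang and Liu, 2019). Message passing algorithms can optimize a single unit against a random objective specified in advance (El Alaoui and Sellke, 2022; Montanari and Zhou, 2024).

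The additional difficulty here is that the residual depends on the inputs through all earlier insertions, and re-optimizing the output weights suppresses the correlations already found. We therefore prove a guarantee for **all residuals simultaneously**. The passage from one vector to all vectors is in the spirit of the proof of Dvoretzky's theorem in (Milman, 1971).

## 2 Core Ideas

Informally, we grow the weight vector of the new unit from zero. Until it reaches its final length, the missing part of the pre-activation is replaced by Gaussian noise. A small random step then changes the correlation with the residual, on average, according to a matrix of the form
$$B(p)=\sum_{t=1}^n p_t\,(x_tx_t^\top-I).$$
This matrix has about $d^2/2$ free entries, and the residual controls only $n\ll d^2$ numbers. It turns out that **no well-spread residual can move the upper edge of the spectrum inward**. Stepping along leading eigenvectors thus gains a predictable amount at each moment. For ReLU units, the total gain matches an upper bound from spin glass theory.

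**Definition 2.1.** *Let $s(z)=\max(z,0)$ or $s(z)=\mathrm{sign}(z)$, and write $\tilde x=(x,1)$. A* unit *is a function $h_v(x)=s(v\cdot\tilde x)$ with $|v|=1$. A* network *is a finite sum $f=\sum_iw_ih_i$, and its* weight *is $\|f\|=\sum_i|w_i|$. Given a loss $Q$ and a penalty $\lambda>0$, its* cost *is*
$$\mathcal C(f)=\sum_{t=1}^nQ(f(x_t),y_t)+\lambda\|f\| .$$

We write $|\cdot|$ for the Euclidean norm, $\langle q,f\rangle=\sum_tq_tf(x_t)$, and $q_J$ for the vector $q$ with its entries outside $J$ set to zero. Throughout, the $x_t$ are independent $\mathcal N(0,I_d)$ vectors, $d\to\infty$, and
$$n/d\to\infty,\qquad n\log^3d/d^2\to0. \tag{1}$$
Put $N=\log(n/d)$ and $k=\lfloor d/(100N)\rfloor$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may depend on $\delta$ and on other fixed parameters, but not on $d$, $n$ or the residual.

We ignore rounding, and count Gaussian sampling, eigendecomposition and finite convex programs as polynomial-time operations. Standard concentration and chaining tools can be found in (Vershynin, 2018).

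Let $Z$ denote a standard Gaussian variable. For a bias $b$ and $a<1$, define
$$\psi_a(z)=\mathbb E\,s(z+b+\sqrt{1-a}\,Z).$$
Let $\xi_b(a)=\mathbb E\,s(Z+b)s(Z'+b)$, where $Z,Z'$ have correlation $a$. Gaussian integration by parts gives $\xi_b''(a)=\mathbb E\,\psi_a''(\sqrt a Z)^2$, which is nondecreasing on $[0,1)$. With $\omega=b^2/(1+a)$, the bivariate normal density gives
$$\xi_b''(a)=\frac{e^{-\omega}}{2\pi\sqrt{1-a^2}}\ \ \text{(ReLU)},\qquad \xi_b''(a)=\frac{2e^{-\omega}\,(a+\omega(1-a))}{\pi(1-a^2)^{3/2}}\ \ \text{(sign)}. \tag{2}$$
In both cases, a beta integral shows that $\kappa=\int_0^1\sqrt{\xi_0''(a)}\,da$.

**Lemma 2.2.** *W.h.p. the following hold.*

- *All the numbers $\big||x_t|^2-d\big|$ and $|x_t\cdot x_{t'}|$, $t\neq t'$, are at most $C\sqrt{d\log n}$.*
- *$\sum_t(v\cdot\tilde x_t)^2\le3n|v|^2$ for all $v$.*
- *Every $k\times d$ matrix whose rows are distinct inputs has least singular value at least $\sqrt d/2$.*

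*Proof.* The first two statements are standard Gaussian tail bounds. The third fails for a given set of rows with probability at most $e^{-d/32}$, and there are at most $(en/k)^k\le e^{d/50}$ such sets. $\square$

In particular, $\sum_th(x_t)^2\le 3n$ for every unit $h$.

## 3 Curvature for Every Residual

For a constant $K\ge10$, let $j=\lceil d/K\rceil$ and $\mathcal S=\{\Sigma:0\preceq\Sigma\preceq I/j,\ \mathrm{tr}\,\Sigma=1\}$. The mean of the $j$ largest eigenvalues of $B(p)$ is
$$\Lambda(p)=\max_{\Sigma\in\mathcal S}\mathrm{tr}(\Sigma B(p))=\max_{\Sigma\in\mathcal S}\sum_tp_t\,(x_t^\top\Sigma x_t-1).$$

**Proposition 3.1.** *For every $\delta\in(0,1)$ there are $K$ and $C$ such that w.h.p., for all $p\in\mathbb R^n$, all index sets $J$, all index sets $A$ of size at most $k$, and all $\Sigma\in\mathcal S$,*
$$\Lambda(p)\ge(2-\delta)\sqrt d\,|p_J|-Cd\,|p_J|_\infty, \tag{3}$$
$$\Lambda(p)\ge|p_A|_1/2, \tag{4}$$
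$$\sum_t(x_t^\top\Sigma x_t-1)^2\le Cd. \tag{5}$$

*Proof. Step 1: a fixed vector.* Suppose $|p|=1$ and $\sqrt d|p|_\infty\to0$. We obtain a weighted form of the semicircle law of (Bai and Yin, 1988) by Lindeberg's method, as in (Chatterjee, 2005).

The matrix $x_tx_t^\top-I$ has the same mean and covariance as a matrix $G_t$ from the Gaussian orthogonal ensemble with off-diagonal variance one. Fix a non-real $z$. In $d^{-1}\mathrm{tr}(B(p)/\sqrt d-z)^{-1}$, replace the summands $Y=p_t(x_tx_t^\top-I)/\sqrt d$ one at a time by independent matrices $p_tG_t/\sqrt d$.

In the resolvent expansion in $Y$, the terms of order at most two keep their expectations. The remainder is at most $d^{-1}|\mathrm{Im}\,z|^{-4}\mathrm{tr}|Y|^3$, whose mean is $O(\sqrt d|p_t|^3)$ for either summand. The total change is $O(\sqrt d|p|_\infty)\to0$. Resampling $x_t$ changes the normalized trace by $O(|p_t|/\sqrt d)$ in $L^2$, so its variance is $O(1/d)$ by the Efron–Stein inequality. By Wigner's theorem, the spectral distribution of $B(p)/\sqrt d$ therefore converges in probability to the semicircle law on $[-2,2]$.

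Choose $K$ so that this law gives mass more than $1/K$ to $[2-\delta/4,2]$. Then $\Lambda(p)\ge(2-\delta/4)\sqrt d$ w.h.p. We also have $\Lambda(p)\ge\mathrm{tr}B(p)/d$, a centered variable of variance $2/d$. Hence there is $\gamma>0$ such that, for large $d$, $\mathbb E\Lambda(p)\ge(2-\delta/2)\sqrt d|p|$ whenever $\sqrt d|p|_\infty\le\gamma|p|$. For other $p$ we use $\mathbb E\Lambda(p)\ge0$. With $L=2/\gamma$, every fixed $p$ satisfies
$$\mathbb E\Lambda(p)\ge(2-\delta/2)\sqrt d\,|p|-Ld\,|p|_\infty. \tag{6}$$

*Step 2: all vectors.* Fix $p$ and a set $A$, and condition on $x_A=(x_t)_{t\in A}$. Project each of the other inputs on the ball of radius $\sqrt{2d}$. This has no effect on the event of Lemma 2.2, and it changes the conditional mean of $\Lambda(p)$ by at most $e^{-cd}|p_{A^c}|$.

On that ball, $x\mapsto x^\top\Sigma x$ is $C/\sqrt d$-Lipschitz for each $\Sigma\in\mathcal S$. So $\Lambda(p)$ becomes a $C|p_{A^c}|/\sqrt d$-Lipschitz function of the remaining inputs. Its deviation from the conditional mean exceeds $C\sqrt{n\log n/d}\,|p_{A^c}|$ with probability at most $2e^{-10n\log n}$.

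Take a union bound over all $A$ and over an $n^{-3}$-net of the unit sphere, of size at most $(3n^3)^n$. On the event of Lemma 2.2, both $\Lambda$ and its conditional mean are $C\sqrt n$-Lipschitz in $p$. Thus w.h.p., for all $p$ and $A$,
$$\big|\Lambda(p)-\mathbb E[\Lambda(p)\mid x_A]\big|\le\nu\,\big(|p_A|_1+\sqrt d\,|p_{A^c}|\big),\qquad \nu=\frac{C\sqrt{n\log n}}d. \tag{7}$$
Here $p$ is held fixed inside the expectation. By (1), $\nu N\to0$.

Cauchy–Schwarz for the Frobenius norm gives $\mathbb E\Lambda(p)\le\sqrt{K(d+1)}\,|p|$. With $A=\emptyset$, (7) then yields $\Lambda(p)\le C\sqrt d|p|$ for all $p$. This is equivalent to (5).

*Step 3: large entries.* Let $A$ index the $k$ entries of $p$ of largest absolute value. Put $\alpha=|p_A|_1$ and $\beta=\sqrt d|p_{A^c}|$.

Let $X_A$ be the matrix with rows $x_t$, $t\in A$, and let $X_A^+$ be its pseudo-inverse. The matrix $X_A^+\,\mathrm{diag}(1+\mathrm{sign}\,p_t)\,(X_A^+)^\top$ has norm at most $8/d$ and trace at most $8k/d$. Add a multiple of the projector on $\ker X_A$ to bring the trace to one. The result lies in $\mathcal S$ and shows that $\Lambda(p_A)\ge\alpha$. By Jensen's inequality, $\mathbb E[\Lambda(p)\mid x_A]\ge\Lambda(p_A)$, so
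$$\Lambda(p)\ge\alpha-\nu(\alpha+\beta). \tag{8}$$

Next let $J\subset A^c$, and let $\Sigma_J$ be the maximizer for $p_J$ of least Frobenius norm. It depends only on $x_J$, and $\mathbb E\Sigma_J=I/d$ by rotation invariance. Using it as a candidate for $p$ gives
$$\mathbb E[\Lambda(p)\mid x_A]\ge\mathbb E\Lambda(p_J)+\sum_{t\in A}p_t\,(|x_t|^2/d-1).$$
By (6), (7) and Lemma 2.2,
$$\Lambda(p)\ge(2-\delta/2)\sqrt d|p_J|-Ld|p_J|_\infty-2\nu(\alpha+\beta). \tag{9}$$

For $J=A^c$ we have $|p_J|_\infty\le\alpha/k$, so (9) gives $\beta\le\Lambda(p)+CN\alpha+2\nu(\alpha+\beta)$. Together with (8) and $\nu N\to0$, this implies $\alpha+\beta\le CN\Lambda(p)$. The error terms in (8) and (9) are therefore $o(\Lambda(p))$, uniformly in $p$.

This proves (4), and (3) for $J\subset A^c$. For general $J$, use $|p_J|\le|p_{J\setminus A}|+\sqrt k|p_J|_\infty$. $\square$

The proposition cannot hold for $n>d(d+1)/2$, since then $B(p)=0$ for some $p\ne0$.

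## 4 Inserting a Hidden Neuron in Polynomial Time

Fix a small $\delta>0$. Take $b=0$ for ReLU units and a small $b>0$ for sign units, and take $T<1$, in such a way that $\int_0^T\sqrt{\xi_b''}\ge\kappa-\delta/2$. In both cases $\psi_0(0)>0$ and $\xi_b''(0)=\psi_0''(0)^2>0$. Let $K$ be given by Proposition 3.1 for $\delta/4$, and put $\eta=T/n^2$.

---

**Algorithm Walk($q$)**

**Input**: a residual $q\in\mathbb R^n$.

**(1)** If $\sum_tq_t<0$, replace $q$ by $-q$. Set $m_0=0\in\mathbb R^d$.

**(2)** For $a=0,\eta,\ldots,T-\eta$:

**(2a)** Let $p^a_t=q_t\,\psi_a''(m_a\cdot x_t)$ for $t=1,\dots,n$.

**(2b)** Let $\Sigma_a$ be $1/j$ times the projector on $j$ leading eigenvectors of $B(p^a)$.

**(2c)** Draw $m_{a+\eta}\sim\mathcal N(m_a,\eta\Sigma_a)$.

**(3)** Let $v=(m_T,\ b+\sqrt{1-T}\,Z)$. **Return** the unit $h$ with weight vector $v/|v|$.

---

In this section the inputs are fixed and satisfy Lemma 2.2 and Proposition 3.1. Expectations are over the walk. We assume $\sum_tq_t\ge0$ and write $V=\mathbb E\sum_tq_t\,s(v\cdot\tilde x_t)$.

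**Lemma 4.1.** *For large $d$, for every such $q$, every $J$, and every $A$ of size at most $k$,*
$$V\ge c\,|q_A|_1\qquad\text{and}\qquad V\ge(\kappa-\delta)\sqrt d\,|q_J|-Cd\,|q_J|_\infty .$$

*Proof.* Let $\chi_a$ be a family of Gaussian smoothings of a fixed function, so that $\partial_a\chi_a=-\chi_a''/2$, and suppose its derivatives of orders one to four are bounded. Given $m_a$, the increment of $m_a\cdot x_t$ is Gaussian with variance $\eta\rho_t$, where $\rho_t=x_t^\top\Sigma_ax_t\in[0,2K]$. Writing $z=m_a\cdot x_t$, we get
$$\mathbb E[\chi_{a+\eta}(m_{a+\eta}\cdot x_t)\mid m_a]=\chi_{a+\eta-\eta\rho_t}(z)=\chi_a(z)+\frac\eta2(\rho_t-1)\chi_a''(z)+O(\eta^2). \tag{10}$$

Apply this to $\psi_a$, multiply by $q_t$, and sum over $t$ and $a$. We have $V=\mathbb E\sum_tq_t\psi_T(m_T\cdot x_t)$, and the initial value $\psi_0(0)\sum_tq_t$ is nonnegative. Hence
$$V\ge\frac\eta2\sum_a\mathbb E\,\Lambda(p^a)-C|q|_\infty/n. \tag{11}$$
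All terms of the sum are nonnegative by (4).

Since $\mathbb E(m_a\cdot x_t)^2\le2Ka$, we have $\mathbb E|\psi_a''(m_a\cdot x_t)|\ge|\psi_0''(0)|-C\sqrt a$. This is bounded below on a fixed initial interval of times. Applying (4) there, with $A$ the set of the $k$ largest entries of $q$, proves the first claim. It also shows that the last term of (11) is $o(V)$.

For the second claim, normalize $|q_J|=1$ and fix a time $a^*$. For $a\le a^*$ put
$$\chi_a(z)=\mathbb E\,\psi_{a^*}''(z+\sqrt{a^*-a}\,Z)^2,\qquad Y_a=\sum_{t\in J}q_t^2\,\chi_a(m_a\cdot x_t).$$
Then $Y_0=\xi_b''(a^*)$ and $Y_{a^*}=|p_J^{a^*}|^2$. We show that $Y$ barely moves.

By (10), (5) and Cauchy–Schwarz, the conditional mean of each increment of $Y$ is at most
$$C\eta\sum_{t\in J}q_t^2|\rho_t-1|+C\eta^2\le C\eta\big(\sqrt d\,|q_J|_\infty+\eta\big)$$
in absolute value. By Lemma 2.2, the gradient of $Y$ with respect to $m$ has squared norm at most $C(d|q_J|_\infty^2+\sqrt{d\log n})$. As $\Sigma_a\preceq KI/d$, the Gaussian Poincaré inequality bounds the conditional variance of each increment by $C\eta(|q_J|_\infty^2+o(1))$. Summing the means and the variances gives
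$$\mathbb E|Y_{a^*}-Y_0|\le C\sqrt d\,|q_J|_\infty+o(1).$$
Since $Y_0\ge\xi_b''(0)>0$, it follows that
$$\mathbb E|p_J^{a^*}|\ge\sqrt{\xi_b''(a^*)}-C\sqrt d\,|q_J|_\infty-o(1).$$

Insert this and $|p^{a^*}_J|_\infty\le C|q_J|_\infty$ into (3). The Riemann sum in (11) then gives
$$(1+o(1))V\ge\big((1-\delta/8)(\kappa-\delta/2)-o(1)\big)\sqrt d-Cd\,|q_J|_\infty .$$
The second claim follows because $\kappa<2$. $\square$

The lemma is most useful in dual form. Define the norm
$$W(z)=\frac{(1+\delta)|z|}{\kappa\sqrt d}+CN^2|z|_\infty .$$

**Theorem 4.2.** *Assume (1). For every $\delta>0$, the parameters of* **Walk** *and the constant in $W$ can be chosen so that w.h.p. the inputs have the following property. For every $q\in\mathbb R^n$, with probability at least $c/n$,* **Walk**$(q)$ *returns a unit $h$ such that*
$$|\langle q,z\rangle|\le W(z)\,|\langle q,h\rangle|\qquad\text{for all }z\in\mathbb R^n. \tag{12}$$

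*Proof.* Let $q\ne0$, so that $V>0$, and let $A$ index its $k$ largest entries. The first bound of Lemma 4.1 gives $|q_A|_1\le CV$ and $|q_{A^c}|_\infty\le CV/k$. The second bound, with $J=A^c$, then gives $\sqrt d|q_{A^c}|\le CNV$. In particular $|q|\le CV$.

Now let $J=\{t:|q_t|\le\gamma V/d\}$. If the constant $\gamma$ is small enough, the second bound gives $(\kappa-\delta)\sqrt d|q_J|\le(1+\delta)V$. The other entries satisfy
$$|q_{J^c}|_1\le|q_A|_1+\frac d{\gamma V}|q_{A^c}|^2\le CN^2V .$$
Hence, for all $z$,
$$|\langle q,z\rangle|\le V\Big(\frac{(1+\delta)|z|}{(\kappa-\delta)\sqrt d}+CN^2|z|_\infty\Big).$$

Write $s(v\cdot\tilde x)=\sigma h(x)$, where $\sigma=|v|$ for ReLU units and $\sigma=1$ for sign units. In both cases $\mathbb E\sigma^2=1$. The variable $D=\sigma\,(\langle q,h\rangle-(1-\delta)V)$ satisfies $\mathbb ED\ge\delta V$ and $\mathbb ED^2\le CnV^2$. So $\mathbb P(D>0)\ge(\mathbb ED)^2/\mathbb ED^2\ge c/n$. On this event $V\le\langle q,h\rangle/(1-\delta)$. Starting from a smaller $\delta$ gives (12). $\square$

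## 5 Incremental Algorithm

We now place the walk inside Algorithm ConvexNN of (Bengio et al., 2005).

---

**Algorithm WalkNN($Q,\lambda,\mathcal H_0$)**

**Input**: the training set, a loss $Q$, a penalty $\lambda>0$, and a finite, possibly empty, initial set of units $\mathcal H_0$.

**(1)** For $i=1,2,\ldots$

**(2)** Let $f$ minimize $\mathcal C$ over the output weights of the current units.

**(3)** Let $q_t=-Q'(f(x_t),y_t)$.

**(4)** Run **Walk**$(q)$ independently $i\,n^2$ times, and keep the unit $h$ with the largest $|\langle q,h\rangle|$.

**(5)** If $|\langle q,h\rangle|\le(1+\delta)\lambda$, **return** $\hat f=f$. Otherwise add $h$ to the current units.

---

**Theorem 5.1.** *Assume (1). W.h.p. the following holds for all labels, all $\lambda>0$, all $\mathcal H_0$, and all losses $Q\ge0$ that are convex with 1-Lipschitz derivative in their first argument.* **WalkNN** *makes at most $6n\,\mathcal C(0)/(\delta\lambda)^2$ insertions. With probability at least $1-Ce^{-cn}$ over the walks, its output satisfies*
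$$\mathcal C(\hat f)\le\sum_tQ(f_0(x_t)+z_t,\,y_t)+(1+\delta)\lambda\big(\|f_0\|+W(z)\big) \tag{13}$$
*for every $z\in\mathbb R^n$ and every network $f_0$ built on $\mathcal H_0$.*

*Proof.* Giving an inserted unit a weight $w$ of the appropriate sign changes the cost by at most $-\delta\lambda|w|+3nw^2/2$. Each insertion therefore lowers the cost by at least $(\delta\lambda)^2/(6n)$.

The probability that (12) fails at some pass is at most $\sum_ie^{-cin}$. Otherwise, at termination, $\langle q,z\rangle\le(1+\delta)\lambda W(z)$ for all $z$. Optimality in step (2) gives $\langle q,f_0\rangle\le\lambda\|f_0\|$ and $\langle q,\hat f\rangle=\lambda\|\hat f\|$. By convexity,
$$\sum_tQ(f_0(x_t)+z_t,y_t)\ge\sum_tQ(\hat f(x_t),y_t)+\langle q,\hat f\rangle-\langle q,f_0\rangle-\langle q,z\rangle ,$$
and (13) follows. $\square$

**Exact Interpolation**

By Lemma 2.2, $x_t\cdot x-d/2$ is positive at $x_t$ and negative at all the other inputs. For either activation, this gives a network of weight $O(1)$ that equals one at $x_t$ and zero at the other inputs. Any residual $r$ can thus be removed exactly with added weight $O(|r|_1)$. We call this the *final correction*.

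**Corollary 5.2.** *Assume (1) and fix $\delta>0$. W.h.p., for every $y\in\mathbb R^n$, a polynomial-time algorithm with failure probability at most $Ce^{-cn}$ finds a network that interpolates $y$ and has weight at most $(1+\delta)|y|/(\kappa\sqrt d)+CN^2|y|_\infty$.*

*Proof.* For $y\neq0$, use $Q(\hat y,y)=(\hat y-y)^2/2$ and $\lambda=|y|_\infty/n^2$. There are $O(n^6)$ insertions. Taking $z=y$ in (13), the residual $r$ of $\hat f$ satisfies
$$|r|^2/2+\lambda\|\hat f\|\le(1+\delta)\lambda W(y)\le\lambda n|y|_\infty .$$
So $\|\hat f\|\le(1+\delta)W(y)$ and $|r|_1\le\sqrt2|y|_\infty$. Apply the final correction and rename $\delta$. $\square$

## 6 Distance to the Global Optimum

Let $y_t=f^*(x_t)+\epsilon_t$. The $\epsilon_t$ are independent of each other and of the inputs, with a fixed sub-Gaussian law of mean zero and variance one.

The target $f^*$ is either zero or a **fixed nondegenerate teacher**. This means that $f^*(x)=g^*(Ux)$, where $g^*$ is a fixed network on $\mathbb R^{d_0}$ with activation $s$, the matrix $U$ has orthonormal rows, and $M=\mathbb E[g^*(z)(zz^\top-I)]$ is invertible for standard Gaussian $z$. Only $d_0$ is known to the algorithm. For example, $M$ is invertible if $g^*$ has $d_0$ units with linearly independent input weights, nonzero output weights and, for sign units, nonzero biases.

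Put $\bar\kappa=\kappa$ for ReLU units and $\bar\kappa=3.2/\sqrt\pi$ for sign units. Let $\Psi(\ell)=\ell-\ell^2/2$ for $\ell\le1$, and $\Psi(\ell)=1/2$ for $\ell\ge1$.

**Theorem 6.1.** *Assume (1), this label model, and $n\ge d\log^2d$. The last assumption can be dropped if $f^*=0$ and the noise is bounded. Fix $\delta>0$.*

*(a) Let $Q(\hat y,y)=(\hat y-y)^2/2$ and $0<\lambda\le n/\log n$. A polynomial-time algorithm returns a network $\hat f$ such that w.h.p.*
$$(1-\delta)\,n\,\Psi\Big(\frac{\lambda}{\bar\kappa\sqrt{nd}}\Big)\le\inf_f\mathcal C(f)\le\mathcal C(\hat f)\le(1+\delta)\,n\,\Psi\Big(\frac\lambda{\kappa\sqrt{nd}}\Big).$$
*If $\lambda\ge c\sqrt{nd}$, it makes $O(n/d)$ insertions w.h.p.*

*(b) W.h.p., every interpolating network has weight at least $(1-\delta)\sqrt{n/d}/\bar\kappa$, and a polynomial-time algorithm finds one of weight at most $(1+\delta)\sqrt{n/d}/\kappa$.*

Since $\Psi$ is concave and $\Psi(0)=0$, the approximation ratio is at most $\frac{1+\delta}{1-\delta}\,\bar\kappa/\kappa$ in both parts. We have $\bar\kappa/\kappa=1$ for ReLU units and $\bar\kappa/\kappa=3.2/\pi<1.019$ for sign units. The exponent in the running time does not depend on $\delta$.

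**How Much Noise a Network Can Fit**

Let $\Pi$ be the orthogonal projection on affine functions in Gaussian $L^2$, and write $h^\flat=h-\Pi h$. We use the following form of (Chen and Sen, 2017, Theorem 1), in which $\varphi$ stands for their $L-\int_0^a\alpha$.

*Let $\xi$ be a polynomial with nonnegative coefficients and no terms of degree less than two. Let $G$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi(u\cdot u')$. Then*
$$\lim_{d\to\infty}\frac{\mathbb E\max G}{\sqrt d}=\inf_\varphi\frac12\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big), \tag{14}$$
*where $\varphi$ ranges over the positive, continuous, concave, nonincreasing functions on $[0,1]$.*

For an upper bound we may allow $\varphi(1)=0$, by adding a constant that tends to zero.

**Lemma 6.2.** *Let $q$ be deterministic, with $|q|=1$ and $\sqrt d|q|_\infty\to0$. Then $\sup_h|\langle q,h^\flat\rangle|\le(\bar\kappa+o_P(1))\sqrt d$, where $h$ ranges over all units.*

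*Proof. Step 1: discretization.* If $|v-v'|\le\gamma<1$, then $\|h_v-h_{v'}\|_{L^2}\le C\gamma^{1/3}$. For ReLU units this is immediate. Two sign units can differ only if $|v\cdot\tilde x|\le\gamma^{2/3}$ or $|(v-v')\cdot\tilde x|\ge\gamma^{2/3}$, and each event has probability $O(\gamma^{2/3})$. We claim that
$$\lim_{\gamma\to0}\limsup_{d\to\infty}\ d^{-1/2}\,\mathbb E\sup_{|v-v'|\le\gamma}|\langle q,h_v^\flat-h_{v'}^\flat\rangle|=0. \tag{15}$$

The linear parts contribute at most $C\gamma^{1/3}|\sum_tq_tx_t|$, so it suffices to treat the centered units. For ReLU units their increments are sub-Gaussian with constant $C|v-v'|$, and Dudley's inequality applies.

For sign units, symmetrization, Dudley's inequality and the covering bound of (Haussler, 1995) bound the expected supremum by
$$C\sqrt d\ \mathbb E\int_0^R\sqrt{\log(C/z)}\,dz,\qquad R^2=\sup_{|v-v'|\le\gamma}\sum_tq_t^2\,(h_v-h_{v'})^2(x_t).$$
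The same tools, applied to the squared differences with weights $q_t^2$, give $\mathbb ER^2\le C\gamma^{2/3}+C\sqrt d|q|_\infty$. This proves (15).

It is now enough to bound the maximum over a set $\mathcal F$ of $e^{O(d)}$ functions $\pm s(u\cdot x\cos\theta+\sin\theta)$. Here $u$ ranges over a net of the unit sphere and $\theta$ over a fixed finite subset of $(-\pi/2,\pi/2)$.

*Step 2: Gaussian replacement.* Put $Y_t(h)=q_th^\flat(x_t)$. For a large constant $\beta_0$, let $\beta=\beta_0\sqrt d$ and $S(Y)=\beta^{-1}\log\sum_{h\in\mathcal F}e^{\beta Y(h)}$. This differs from $\max Y$ by $O(\sqrt d/\beta_0)$.

Let $\zeta$ be a bounded function with three bounded derivatives. In $\zeta(S(\sum_tY_t)/\sqrt d)$, replace the $Y_t$ one at a time by independent centered Gaussian vectors with the same covariance. Taylor terms of order at most two keep their expectations. By Jensen's inequality for the normalizing sum, the third-order remainder is at most
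$$C\beta_0^2\sqrt d\ \big[\,|Y_t|^3e^{\beta|Y_t|}\big]\,\big[e^{\beta|Y_t|}\big],$$
where brackets denote averages over $h$ under the Gibbs weights formed without $Y_t$.

These weights are independent of $Y_t$. Each $Y_t(h)$ is sub-Gaussian with constant $C|q_t|$, and $\beta|q|_\infty\to0$. By Cauchy–Schwarz the remainder has mean $O(\sqrt d|q_t|^3)$, so the total error tends to zero. It thus suffices to prove the bound for the Gaussian process with covariance $\mathbb E\,h^\flat h'^\flat$.

Fix $\theta$ and the sign; by Gaussian concentration, maximizing over these finitely many choices adds only $O_P(1)$. The Hermite expansion shows that the covariance is $\xi(u\cdot u')$, with $\xi(a)=\sum_{i\ge2}c_i^2a^i$. The degrees above $P$ contribute at most $(2\log|\mathcal F|\sum_{i>P}c_i^2)^{1/2}$ to the expected maximum. Apply (14) to the remaining degrees and let $P\to\infty$. The maximum, divided by $\sqrt d$, is asymptotically at most $\frac12\int(\xi''\varphi+1/\varphi)$ for every admissible $\varphi$.

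*Step 3: ReLU units.* By (2), $\xi''=\cos^2\theta\ \xi''_{\tan\theta}\le\xi_0''$. The function $\varphi=(\xi_0'')^{-1/2}=\sqrt{2\pi}\,(1-a^2)^{1/4}$ is concave and decreasing. It gives the bound $\int_0^1\sqrt{\xi_0''}=\kappa$.

*Step 4: sign units.* Here $\xi''=\xi_b''$ with $b=\tan\theta$. The best multiple of $(1-a)^{3/4}$ gives the bound $\sqrt{8I_b/\pi}$, where
$$I_b=\int_0^1\frac{e^{-\omega}(a+\omega(1-a))}{(1-a)^{3/4}(1+a)^{3/2}}\,da .$$
We first show that $I_b\le I_0$. Since $1-e^{-\omega}\ge\omega e^{-\omega}$, and $e^{-\omega}$ increases with $a$,
$$e^{-\omega}(a+\omega(1-a))-a\le\omega e^{-\omega}(1-2a)\le b^2e^{-2b^2/3}\,\frac{1-2a}{1+a}.$$
Let $H(a)=a^{1/2}(1+a)^{-3/4}$ and $F(a)=(1-a)^{1/4}H(a)$. Differentiation gives
$$(1-2a)(1-a)^{-3/4}(1+a)^{-5/2}=2F'(a)H(a).$$
The function $F$ is nonnegative and vanishes at $0$ and $1$, and $H$ is increasing. Hence $\int F'H=-\int FH'\le0$, and $I_b\le I_0$.

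To bound $I_0$, put $z=1-a$. The power series of $(1-z/2)^{-3/2}$ has positive coefficients, so on $[0,1]$ it is at most $1+\frac34z+(2^{3/2}-\frac74)z^2$. Therefore
$$I_0\le2^{-3/2}\Big(\frac{16}5+\frac34\cdot\frac{16}{45}+\Big(2^{3/2}-\frac74\Big)\frac{16}{117}\Big)<1.28,$$
and $\sqrt{8\cdot1.28/\pi}=\bar\kappa$. $\square$

**Lemma 6.3.** *Under the assumptions of Theorem 6.1, fix $R$. Uniformly over networks $g$ with $\|g\|\le R\sqrt{n/d}$ and $\sum_t|g(x_t)|\le Rn$,*
$$\langle\epsilon,g\rangle\le\bar\kappa\sqrt{nd}\,\|g\|+o_P(n).$$

*Proof.* Lemma 6.2, applied conditionally with $q=\epsilon/|\epsilon|$, gives this bound for $\langle\epsilon,g^\flat\rangle$. It remains to treat $\Pi g$.

The class of units has Rademacher complexity $O(\sqrt{d/n})$. By symmetrization and contraction, uniformly in $g$,
$$\|g\|_{L^1}\le\frac1n\sum_t|g(x_t)|+O_P(1)=O_P(1).$$
Also $\|g\|_{L^2}\le\|g\|$. The $L^4$ and $L^2$ norms of affine functions are comparable, so Hölder's inequality gives
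$$\|\Pi g\|_{L^2}\le C\|g\|_{L^{4/3}}\le C\|g\|_{L^1}^{1/2}\|g\|_{L^2}^{1/2}=O_P\big((n/d)^{1/4}\big).$$
Finally $|\langle\epsilon,\Pi g\rangle|\le\|\Pi g\|_{L^2}\,|\sum_t\epsilon_t\tilde x_t|=O_P\big((n/d)^{1/4}\sqrt{nd}\big)=o_P(n)$. $\square$

**Initial Units**

If $f^*=0$, take $\mathcal H_0=\emptyset$. Otherwise we use principal Hessian directions (Li, 1992). Let the columns of $\hat U$ be the $d_0$ eigenvectors of $B(y)$ whose eigenvalues are largest in absolute value. Let $\mathcal H_0$ consist of the units with directions $(\hat Uz,b)$, where $(z,b)\ne0$ ranges over the grid of mesh $1/\log n$ in $[-\log n,\log n]^{d_0+1}$. This set has polylogarithmic size.

**Lemma 6.4.** *Under the assumptions of Theorem 6.1, w.h.p. there is a network $f_0$ on $\mathcal H_0$ with $\|f_0\|=O(\sqrt{\log n})$ whose residual $r_0=(y_t-f_0(x_t))_t$ satisfies $|r_0|^2=(1+o(1))n$ and $N^2|r_0|_\infty=o(\sqrt{n/d})$.*

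*Proof.* W.h.p. $|y|_\infty=O(\sqrt{\log n})$, and $n\ge d\log^2d$ implies $N^2\sqrt{\log n}=o(\sqrt{n/d})$. If $f^*=0$, take $f_0=0$. For bounded noise this needs only $N^2=o(\sqrt{n/d})$, which follows from (1).

Otherwise split $B(y)/n$ into blocks along the row space of $U$ and its orthogonal complement. The first diagonal block tends to $M$ by the law of large numbers. The components of the inputs in the complement are independent of $(Ux_t,y_t)_t$. So the off-diagonal block has norm $O_P(\sqrt{d/n})$. By Bernstein's inequality on a net, the last block has norm $O_P((\sqrt d|y|+d|y|_\infty)/n)=o_P(1)$.

Since $M$ is invertible, the Davis–Kahan theorem shows that $\hat U\hat U^\top-U^\top U\to0$ in operator norm, in probability. Each teacher weight vector $v$ is therefore within $o_P(1)$ of a grid vector $\hat v$.

For sign units, replace $v$ by $\hat v$. For any $\gamma>0$, the two units differ on at most $\#\{t:|v\cdot\tilde x_t|\le\gamma\}+3n|v-\hat v|^2/\gamma^2$ inputs, hence on $o_P(n)$ inputs.

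For ReLU units, replace $s(v\cdot\tilde x)$ by $s(\hat v\cdot\tilde x)-s(\hat v\cdot\tilde x-\tau)$, where $\tau\asymp\sqrt{\log n}$ is a multiple of the mesh. This function is bounded by $\tau$ and has weight $O(\tau)$. Its squared error on the sample is at most $6n|v-\hat v|^2+2\sum_ts(v\cdot\tilde x_t-\tau)^2=o_P(n)$.

In both cases $|r_0-\epsilon|^2=o_P(n)$ and $|r_0|_\infty=O(\sqrt{\log n})$ w.h.p. $\square$

**Proof of Theorem 6.1**

*Lower bounds.* Put $\ell=\min(1,\lambda/(\bar\kappa\sqrt{nd}))$. Decreasing $\lambda$ only lowers the cost, so assume $\lambda=\ell\bar\kappa\sqrt{nd}$. Since $\Psi(\ell)\le\ell$, we need only consider networks with $\mathcal C(f)\le\ell n$.

Such a network has $\|f\|\le\sqrt{n/d}/\bar\kappa$, and its residual $r$ has $|r|^2\le2n$. The network $g=f-f^*$ takes the values $\epsilon-r$ on the sample, so Lemma 6.3 gives
$$\bar\kappa\sqrt{nd}\,\|f\|\ge|\epsilon|^2-\langle\epsilon,r\rangle-o_P(n). \tag{16}$$
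Consequently
$$\mathcal C(f)\ge\tfrac12|r|^2-\ell\langle\epsilon,r\rangle+\ell|\epsilon|^2-o_P(\ell n)\ge(\ell-\ell^2/2)|\epsilon|^2-o_P(\ell n).$$
This is the lower bound in (a). For (b), apply (16) with $r=0$ to any interpolant of weight at most $\sqrt{n/d}/\bar\kappa$.

*Upper bounds.* Suppose first that $\lambda\ge n^{-2}$, and run **WalkNN** from $\mathcal H_0$. Since $\mathcal C(0)=O(n)$ w.h.p., it makes $O(n^2/\lambda^2)$ insertions.

Put $\ell=\min(1,\lambda/(\kappa\sqrt{nd}))$. In (13), take the network $f_0$ of Lemma 6.4 and $z=(1-\ell)r_0$. Either $f_0=0$, or $n\ge d\log^2d$ and $\lambda\le n/\log n$. In both cases $\lambda\|f_0\|=o(\ell n)$. Hence
$$\mathcal C(\hat f)\le\tfrac12\ell^2n+(1+\delta)^2\ell(1-\ell)n+o(\ell n)\le\big((1+\delta)^2+o(1)\big)\,n\,\Psi(\ell).$$

At $\lambda=n^{-2}$, this bound gives $\|\hat f\|\le((1+\delta)^2+o(1))\sqrt{n/d}/\kappa$ and a residual with $|r|_1=o(1)$. The final correction proves (b). The same interpolant proves (a) for $\lambda<n^{-2}$, where $\Psi(\ell)=(1-o(1))\ell$. Renaming $\delta$ completes the proof. $\square$

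**Extension to tanh Units**

A tanh unit is an average of sign units over the bias. On a finite sample, every sign unit is a limit of tanh units. So the infimum of $\mathcal C$ is the same for the two activations. Scaling up the input weights of $\hat f$, after moving any threshold that passes through a data point, gives the ratio $1.02$ for tanh units in the setting of Theorem 6.1(a).

**Extension to the Logistic Loss**

The same ratios hold under (1) for $Q(\hat y,y)=\log(1+e^{-y\hat y})$, independent uniform labels $y_t=\pm1$, and $\lambda=\ell\sqrt{nd}$ with $\ell>0$ fixed. To see this, put $\Phi(\kappa)=\min_{\mu\ge0}[\log(1+e^{-\mu})+\ell\mu/\kappa]$. Taking $z=\mu y$ in (13) gives $\mathcal C(\hat f)\le((1+\delta)^2+o(1))\,n\Phi(\kappa)$.

Conversely, suppose $\mathcal C(f)\le n\log 2$. Then $\|f\|=O(\sqrt{n/d})$, so $\langle y,f\rangle=O_P(n)$ by the Rademacher bound. The negative parts of the $y_tf(x_t)$ sum to at most $n$, so $\sum_t|f(x_t)|=O_P(n)$. Lemma 6.3 and Jensen's inequality now give $\mathcal C(f)\ge n\Phi(\bar\kappa)-o_P(n)$. Finally, $\Phi(\kappa)\le(\bar\kappa/\kappa)\Phi(\bar\kappa)$.

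## 7 Conclusion

We have shown that, for Gaussian inputs with $d\ll n\ll d^2/\log^3d$, the NP-hard step of the incremental algorithm can be replaced by a walk along leading eigenvectors, with a guarantee that holds for all residuals. Under the noise model and conditions of Theorem 6.1, the resulting cost is within $1+\delta$ of the global optimum for ReLU units and within 2% for sign units.

Bengio et al. (2005) were guided by the intuition that a large network should always find a direction of favorable curvature, so that its final error depends little on chance. Proposition 3.1 and Theorem 6.1 prove a version of this for the training cost of our algorithm. They make no claim about gradient descent or about test error, and near-optimality is established with high probability, without a certificate for the given data set. We leave open the exact ratio attainable with sign units, non-Gaussian inputs, and sample sizes of order $d^2$ and above.
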